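\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem*{defi}{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\esp}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\htop}{h_{\rm top}}

\begin{document}

\title{Exponential mixing and a fourth moment inequality\\ for systems of zero entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g$ be a nondecreasing function on the positive integers. We ask for a nonconstant finite-valued stationary process of zero entropy in which any two blocks of length $n$, separated by at least $g(n)$ sites, are independent. We prove that such a process exists if and only if $\sum g(n)/n^2=\infty$, and that its support can then be chosen to have zero topological entropy. As a consequence, every closed manifold of dimension at least three carries a $C^\infty$ diffeomorphism of zero topological entropy with a non-atomic singular invariant measure which is exponentially mixing of all orders for H\"older observables. This answers in the negative a question of Dolgopyat, Kanigowski and Rodriguez Hertz. For H\"older observables, these systems satisfy Durieu's fourth moment inequality (with any $L^q$ norm, $q>1$), the central limit theorem and, under a logarithmic continuity condition on the distribution function, the empirical process invariance principle.

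\medskip

\noindent Keywords: Stationary processes; Entropy; Exponential mixing; Finitely dependent processes; Moment inequalities; Empirical process.

\medskip

\noindent AMS classification: 60G10; 37A25; 37A35; 37C40; 60F17.
\end{abstract}

\section{Introduction}\label{s1}

Limit theorems for a dynamical system are usually derived from a hypothesis which makes the system random in a strong sense. Durieu \cite{Dur08} assumed that the transfer operator of a measure preserving map $T$ has a spectral gap on a suitable Banach space of functions. For centred $f$ with $|f|\le1$, he obtained
\begin{equation}\label{fourth}
\esp\Big(\sum_{i=1}^n f\circ T^i\Big)^4\le K\Big[n\|f\|_q\log^3(\|f\|+1)+n^2\|f\|_q^2\log^2(\|f\|+1)\Big],
\end{equation}
where $\|\cdot\|$ is the Banach norm and $q$ depends on the space. Because of the logarithms, such a bound leads to an empirical process invariance principle even when the distribution function has only a logarithmic modulus of continuity (Dehling, Durieu and Voln\'y \cite{DDV09}). A spectral gap on a dense subspace of $L^1$ makes $T$ exact, so all nontrivial systems of this kind have positive entropy. Later, Dehling and Durieu \cite{DD11} replaced the spectral gap by the exponential decay of multiple correlations. This property also gives the central limit theorem (Bj\"orklund and Gorodnik \cite{BG20}), and it involves neither an operator nor a filtration. One may ask whether it still forces positive entropy.

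For smooth measures it does. Dolgopyat, Kanigowski and Rodriguez Hertz \cite{DKR24} proved that a $C^{1+\alpha}$ diffeomorphism which is exponentially mixing for a smooth measure is Bernoulli. In \cite[Question 1.4]{DKR24} they consider a $C^{1+\alpha}$ map which is exponentially mixing, on H\"older observables, for an arbitrary non-atomic measure. They ask whether it must have positive topological entropy, positive metric entropy, the K property, or the Bernoulli property.

We show that all four answers are negative. This remains so for $C^\infty$ diffeomorphisms which are exponentially mixing of all orders, with a rate independent of the order (Theorem \ref{thm:smooth}). The examples exist in every dimension $d\ge3$, and no diffeomorphism in lower dimension has both an exponentially mixing non-atomic measure and zero topological entropy. The examples satisfy (\ref{fourth}) for every $q>1$. Their invariant measure has dimension zero, so no H\"older observable has a H\"older continuous distribution function. It is the logarithmic form of (\ref{fourth}), and of its higher order versions, which makes an empirical invariance principle available for them.

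Behind these examples is an exact criterion for stationary processes (Theorem \ref{thm:main}). For nondecreasing $g$, independence of blocks of length $n$ across gaps of length $g(n)$ forces a nonconstant finite-valued process to have positive entropy if and only if $\sum g(n)/n^2<\infty$.

Several weaker kinds of randomness were known to be compatible with zero entropy. Flaminio \cite{Fla93} constructed mixing $k$-fold independent processes of zero entropy. Burton and Denker \cite{BD87} found functions satisfying the central limit theorem in every aperiodic ergodic system. Smooth systems of zero entropy whose smooth observables satisfy a central limit theorem are given in \cite{DDKN22} and \cite{An26}; they preserve a volume, so by \cite{DKR24} they are not exponentially mixing. In another direction, Bassols Cornudella and Castro \cite{BC26} show that exponential mixing of finite order does not imply the central limit theorem.

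Our construction borrows several ideas. Parity conditions imposed on larger and larger blocks appear in Bradley and Pruss \cite{BP09}. Recycling randomness from scale to scale is the principle of Nisan's pseudorandom generator \cite{Nis92}. To cut the line into blocks without creating long range dependence, we use the finitely dependent colouring of Holroyd and Liggett \cite{HL16}. We also use Walker's alias decomposition \cite{Wal77} and, for the smooth realisation, a drift in the spirit of Wilson's plugs \cite{Wil66}.

The criterion is stated in Section \ref{s2} and proved in Section \ref{s3}. Section \ref{s4} deals with dynamical systems. The moment inequality, the limit theorems and some examples are in Section \ref{s5}.

\section{Independent blocks and entropy}\label{s2}

All processes in this section and the next are stationary, indexed by $\Z$, and take finitely many values. For $V\subset\Z$ we write $X_V=(X_i)_{i\in V}$. The length of an interval of $\Z$ is the number of its elements.

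Two sets $V,W\subset\Z$ are \emph{$R$-separated} if $\min W-\max V>R$. The process $X$ is \emph{$R$-dependent} if $X_V$ and $X_W$ are independent for all such pairs. In that case, the restrictions of $X$ to any family of sets at mutual distances greater than $R$ are jointly independent.

Let $H(n)$ be the Shannon entropy of $(X_1,\dots,X_n)$, and let $p(n)$ be the number of values that this vector takes with positive probability. Set
$$
h(X)=\lim_{n}\frac{H(n)}n,\qquad \htop(X)=\lim_n\frac{\log p(n)}n .
$$
Then $h(X)\le\htop(X)$, and $\htop(X)$ is the topological entropy of the shift on the support of the law of $X$.

\begin{defi}
Let $g$ be a nondecreasing function from the positive integers to themselves. The process $X$ has \emph{independent blocks with gap $g$} if, for every $n\ge1$, $X_V$ and $X_W$ are independent whenever $V$ and $W$ are $g(n)$-separated intervals of length $n$.
\end{defi}

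\begin{thm}\label{thm:main}
Let $g$ be as in the definition.
\begin{enumerate}[(a)]
\item If $\sum g(n)/n^2<\infty$, every process with independent blocks with gap $g$ satisfies
$$
h(X)\ge H(1)\exp\Big(-\sum_{n\ge1}\frac{g(n)}{n^2}\Big).
$$
In particular $h(X)>0$, unless $X$ is constant.
\item If $\sum g(n)/n^2=\infty$, there is a $\{0,1\}$-valued process $X$ which has independent blocks with gap $g$, whose variables are uniform and pairwise independent, and for which
$$
\htop(X)=0 .
$$
Moreover, for every $k$ there is $n_k$ with the following property. If $n\ge n_k$, if $V$ and $W$ are $g(n)$-separated, and if $V\cup W$ is covered by $k$ intervals of length $n$, then $X_V$ and $X_W$ are independent.
\end{enumerate}
\end{thm}

Part (a) is elementary; the same series occurs in the subadditivity lemma of de Bruijn and Erd\H os \cite{BE52}. The substance of the theorem is part (b), which applies for instance to gaps of order $n/\log n$. Its last assertion will give mixing of all orders.

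\section{Proof of Theorem \ref{thm:main}}\label{s3}

We begin with (a). Let $a_0=1$ and $a_{i+1}=2a_i+g(a_i)$. In a block of length $a_{i+1}$, the first $a_i$ variables are independent of the last $a_i$. Hence $H(a_{i+1})\ge2H(a_i)$, and
$$
\frac{H(a_i)}{a_i}\ge H(1)\prod_{t<i}\Big(1+\frac{g(a_t)}{2a_t}\Big)^{-1}.
$$
We have $g(a)/(2a)\le\sum_{a\le n<2a}g(n)/n^2$, and the intervals $[a_t,2a_t)$ are disjoint. This proves (a).

\medskip

For (b), put $\ell_j=16^j$ and fix integers $K_j\ge3$, $j\ge1$. A finite set $V\subset\Z$ is called \emph{$j$-thin} if it can be covered by fewer than $K_j/2$ intervals of length $\ell_j$. Every finite set is $j$-thin for all large $j$. We shall deduce (b) from the next statement.

\begin{prop}\label{prop:constr}
If $\sum 1/K_j=\infty$, there are $\{0,1\}$-valued processes $X$ and $X^s$, $s\ge0$, such that
\begin{enumerate}[(i)]
\item $X^0$ is i.i.d.\ uniform, and $X^s$ is $24\ell_s$-dependent;
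\item $X_V$ and $X^s_V$ have the same law whenever $V$ is $j$-thin for all $j>s$;
\item $\htop(X)=0$.
\end{enumerate}
\end{prop}

The idea is as follows. We cut a finitely dependent process into long cells and encode almost all the randomness of each cell in a uniform label. We then impose parity checks on the labels. A check of level $j$ extends over $K_j$ blocks of length about $\ell_j$, and it cannot be detected if one of these blocks is not observed. The checks of level $j$ remove an amount of entropy of order $1/K_j$ per cell, so finitely many levels remove almost all of it. The cutting points bring some entropy of their own, and this is removed when the procedure is repeated.

\bigskip

\textsl{First step: markers.}

\medskip

Holroyd and Liggett \cite{HL16} proved that there is a stationary $1$-dependent process $(c_i)$ with values in $\{1,2,3,4\}$ such that $c_i\ne c_{i+1}$ almost surely. We use it to build sparse sets whose range of dependence is proportional to their spacing. Random sets are identified with their indicator processes.

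\begin{lem}\label{lem:markers}
There are jointly stationary random sets $\Z=P_0\supset P_1\supset\cdots$ such that, for every $k$, the distance between consecutive points of $P_k$ lies in $[2^k,2^{k+2})$, and $(P_0,\dots,P_k)$ is $16\cdot2^k$-dependent.
\end{lem}

\begin{proof}
We argue by induction, requiring also that every integer be within distance $2^{k+1}-2$ of $P_k$. This requirement implies the upper bound on the spacing.

Suppose that $P_0,\dots,P_k$ are given, and put $d=2^k$. Colour the successive points of $P_k$ by an independent copy of $(c_i)$. Since $(c_i)$ is stationary, the choice of the point numbered $0$ does not matter, and the coloured process is stationary. It is also $16d$-dependent. Indeed, $(0,16d]$ contains a point of $P_k$. So the string of colours read leftwards from $0$, and the string read rightwards from $16d+1$, are independent of each other and of the sets.

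Call two consecutive points of $P_k$ neighbours if their distance is less than $2d$. For the colours $1,2,3,4$ in turn, retain each point of that colour which has no neighbour already retained. Let $P_{k+1}$ be the set of retained points. No two of them are neighbours, so their distances are at least $2d$. Every discarded point has a retained neighbour, so every integer is within distance $4d-2$ of $P_{k+1}$. Finally, the fate of a point is determined by the coloured process within distance $6d$ of it. Thus $(P_0,\dots,P_{k+1})$ is $28d$-dependent.
\end{proof}

Write $\cP=(P_k)_{k\ge0}$. A \emph{$j$-block} is an interval $[x,x')$, where $x<x'$ are consecutive points of $P_{4j}$. Its length lies in $[\ell_j,4\ell_j)$, and it is a union of $(j-1)$-blocks. An interval of length $\ell_j$ meets at most two $j$-blocks. Therefore
\begin{equation}\label{thin}
\text{a $j$-thin set meets fewer than $K_j$ of the $j$-blocks.}
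\end{equation}

\bigskip

\textsl{Second step: labels.}

\medskip

From here to the end of the fifth step, $Z$ is a $\{0,1\}$-valued $R$-dependent process, independent of $\cP$, and $b$ is an integer with $\ell_b>2R$. The $b$-blocks are called \emph{cells}. The \emph{core} of a cell is obtained by removing $R$ sites at each end. For a finite set $V$, let $I(V)$ be the set of cells which meet $V$.

We recall the alias decomposition \cite{Wal77}. Any probability on a set of $N$ points is the average of $N$ probabilities, each carried by at most two points. To see this, form a piece of mass $1/N$ from the whole mass of the lightest point and a part of the mass of the heaviest one. Then delete the lightest point and repeat. This is always possible, because the average mass of the remaining points stays equal to $1/N$.

Put $m=4\ell_b$. On a core, $Z$ takes at most $2^m$ values. For each possible length of a core, we can therefore fix a decomposition of the corresponding law $\nu$ as
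$$
\nu=2^{-m}\sum_{y\in\Ft^m}\nu_y,
$$
where each $\nu_y$ is a probability carried by at most two words. Given $\cP$ and $Z$, we attach labels $\xi_c\in\Ft^m$ independently to the cells $c$. If the core of $c$ carries the word $z$, then $\xi_c=y$ with probability $2^{-m}\nu_y(z)/\nu(z)$.

Since $Z$ is $R$-dependent, the following properties hold conditionally on $\cP$.
\begin{enumerate}
\item[(L1)] The labels are independent and uniform. The label of a cell leaves at most two possibilities for the word on its core.
\item[(L2)] For finite $V$, the pair $(Z_V,\xi_{I(V)})$ is independent of the labels of all other cells.
\end{enumerate}

\bigskip

\textsl{Third step: parity checks.}

\medskip

A \emph{bit} is a pair $(c,t)$, where $c$ is a cell and $1\le t\le m$. It is said to lie in any set which contains $c$. The bits $(c,1)$ are \emph{reserve} bits, and the others are \emph{ordinary} bits. Bits are ordered lexicographically. For $j=b+1,b+2,\dots$ in turn, put
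$$
Q_j=\Big\lfloor\frac{\ell_j}{8\ell_bK_j}\Big\rfloor,
$$
and make two choices in each $j$-block $B$.
\begin{itemize}
\item Remove from $B$ its first and last $(j-1)$-blocks. At least $\ell_j/2$ sites remain, hence at least $\ell_j/(8\ell_b)$ reserve bits. Name the first $K_jQ_j$ of them $r(B,k,t)$, for $0\le k<K_j$ and $1\le t\le Q_j$, in a fixed order.
\item Among the ordinary bits of $B$ which are not pivots of a lower level, take the first $Q_j$, or all of them if there are fewer. These are the \emph{pivots of level $j$} of $B$.
\end{itemize}
Both choices depend only on the subdivision of $B$ into blocks of lower levels.

Let $B=B_0,B_1,B_2,\dots$ be consecutive $j$-blocks, and let $v$ be the $t$-th pivot of level $j$ of $B$. The \emph{check} with pivot $v$ is the set of bits
$$
\{v\}\cup\{r(B_k,k,t):0\le k<K_j\}.
$$
Its \emph{level} is $j$ and its \emph{span} is the interval $B_0\cup\dots\cup B_{K_j-1}$. Each pivot belongs to exactly one check, and the checks of a given level are pairwise disjoint.

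We regard finite sets of bits as vectors over $\Ft$. Let $\cC_s$ be the space of finite sums of checks of levels at most $s$, so that $\cC_b=\{0\}$. The next lemma says that checks cannot cancel each other on a whole block.

\begin{lem}\label{lem:key}
Let $j\ge b$, let $S$ be a finite set of checks of levels at most $j$, and let $B$ be a $j$-block. If the sum of the checks of $S$ has no bit in $B$, then no check of $S$ has a span which meets $B$.
\end{lem}

\begin{proof}
We use induction on $j$. For $j=b$ the set $S$ is empty, so let $j>b$. The pivot of each check of $S$ belongs to the sum, so none of these pivots lies in $B$.

Let $B'$ and $B''$ be the first and last $(j-1)$-blocks of $B$. The checks of level $j$ in $S$ have no pivot in $B$ and no reserve bit in $B'\cup B''$. Hence the sum of the checks of lower level in $S$ has no bit in $B'\cup B''$. By induction, their spans avoid $B'$ and $B''$. If one of these spans met $B$, it would be contained in $B$, and so would its pivot. Thus they all avoid $B$.

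It follows that the sum of the checks of level $j$ in $S$ has no bit in $B$. These checks are disjoint, and each has a bit in every $j$-block of its span. So their spans avoid $B$ as well.
\end{proof}

\bigskip

\textsl{Fourth step: the modified processes.}

\medskip

Let $s\ge b$. Given $\cP$, we define new labels $\eta^s=(\eta^s_c)$. The bits which are not pivots of level at most $s$ receive independent uniform values. Each pivot of level at most $s$ receives the sum modulo $2$ of the values of the reserve bits of its check. For every finite set $w$ of bits,
\begin{equation}\label{fourier}
\esp\Big[(-1)^{\sum_{v\in w}\eta^s_v}\,\Big|\,\cP\Big]=\mathbf 1\{w\in\cC_s\}.
\end{equation}
Indeed, add to $w$ the checks of its pivots of level at most $s$. This does not change the sign in (\ref{fourier}). It leaves a set without such pivots, and this set is empty exactly when $w\in\cC_s$.

We now condition $Z$ to have the labels $\eta^s$. More precisely, for finite $V$ we set
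\begin{equation}\label{defZ}
\pr(Z^s_V=z\mid\cP)=\sum_y\pr\big(\eta^s_{I(V)}=y\mid\cP\big)\,\pr\big(Z_V=z\mid\xi_{I(V)}=y,\ \cP\big).
\end{equation}
By (L1) the conditioning makes sense, and by (L2) these laws are consistent. All the rules commute with translations, so (\ref{defZ}) defines a stationary process $Z^s$. The process $Z^b$ has the law of $Z$. Also, a word which has positive probability for $Z^s$ has positive probability for $Z$.

\begin{lem}\label{lem:step}
Let $s>b$.
\begin{enumerate}[(i)]
\item If $V$ is $s$-thin, then $Z^s_V$ and $Z^{s-1}_V$ have the same law.
\item The process $Z^s$ is $24\ell_s$-dependent.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $w\in\cC_s$ have all its bits in cells of $I(V)$, and write $w$ as a sum of distinct checks. Suppose that one of them has level $s$. By Lemma \ref{lem:key}, each of the $K_s$ blocks of its span contains a bit of $w$, and therefore meets $V$. This contradicts (\ref{thin}). Hence $w\in\cC_{s-1}$. By (\ref{fourier}), $\eta^s_{I(V)}$ and $\eta^{s-1}_{I(V)}$ have the same conditional law, and (\ref{defZ}) gives the claim.

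(ii) Let $V\subset(-\infty,0]$ and $W\subset(24\ell_s,\infty)$ be finite. Let $x$ be the least positive point of $P_{4s}$, and let $x'$ be its greatest point not exceeding $24\ell_s$. Then $x\le4\ell_s$ and $x'>20\ell_s$. The cells of $I(V)$ lie in $(-\infty,x)$, and those of $I(W)$ lie in $[x',\infty)$.

Let $w$ and $w'$ be sets of bits in the cells of $I(V)$ and $I(W)$ respectively. Apply Lemma \ref{lem:key} to the $s$-blocks which make up $[x,x')$. It shows that $w+w'\in\cC_s$ if and only if both of the following hold:
\begin{itemize}
\item $w$ is a sum of checks of levels at most $s$ with spans in $(-\infty,x)$;
\item $w'$ is a sum of checks of levels at most $s$ with spans in $[x',\infty)$.
\end{itemize}
By (\ref{fourier}), $\eta^s_{I(V)}$ and $\eta^s_{I(W)}$ are independent given $\cP$. The pairs $(Z_V,\xi_{I(V)})$ and $(Z_W,\xi_{I(W)})$ are also independent given $\cP$, because $x'-x>R$. By (\ref{defZ}), $Z^s_V$ and $Z^s_W$ are independent given $\cP$.

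Moreover, the conditional law of $Z^s_V$ depends only on the restriction of $(P_0,\dots,P_{4s})$ to $(-\infty,4\ell_s]$. That of $Z^s_W$ depends only on its restriction to $(20\ell_s,\infty)$. These two restrictions are independent by Lemma \ref{lem:markers}. Taking expectations proves (ii).
\end{proof}

\bigskip

\textsl{Fifth step: counting words.}

\medskip

This is where the divergence of $\sum1/K_j$ is used.

\begin{lem}\label{lem:entropy}
There is $J>b$ such that
$$
\htop(Z^J)\le\frac{\log(2^{2R+7}\ell_b)}{\ell_b}.
$$
\end{lem}

\begin{proof}
We have $Q_j/\ell_j\ge1/(8\ell_bK_j)-1/\ell_j$. So we can choose $J$ such that
\begin{equation}\label{choiceJ}
\sum_{b<j\le J}\frac{Q_j\ell_b}{4\ell_j}\ge m^2 .
\end{equation}
Call an ordinary bit \emph{free} if it is not a pivot of level at most $J$. Let $B$ be a $J$-block, and let $u$ be the number of its cells which contain a free bit. A $j$-block contains at most $4\ell_j/\ell_b$ cells. Thus, for $b<j\le J$, these $u$ cells meet at least $u\ell_b/(4\ell_j)$ of the $j$-blocks. Each of those blocks has exactly $Q_j$ pivots of level $j$, since its ordinary bits were not exhausted. All pivots are distinct, and $B$ contains at most $m|B|/\ell_b$ bits. By (\ref{choiceJ}), $um^2\le m|B|/\ell_b$. Consequently $B$ contains at most
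$$
mu\le |B|/\ell_b
$$
free bits.

We now count the possible values of $Z^J$ on $[1,n]$. Let $U$ be the union of the $J$-blocks which meet $[1,n]$, and put $D=(n+8\ell_J)/\ell_b$. Then $U$ contains at most $D$ cells. It is enough to specify the following data.
\begin{itemize}
\item The left endpoint of $U$ and the lengths of its cells. There are at most $4\ell_J(4\ell_b)^D$ choices.
\item For each $b\le j<J$, the set of those $j$-blocks of $U$ which begin a $(j+1)$-block. In all there are at most $\prod_{j\ge b}2^{|U|/\ell_j}\le4^D$ choices.
\item The labels $\eta^J$ in $U$. They are determined by at most $D$ reserve bits, at most $D$ free bits, and the pivots whose span is not contained in $U$. The number of these pivots is bounded independently of $n$. This gives $O(4^D)$ choices.
\item The letters of each cell, given its label. By (L1), there are at most $2^{2R+1}$ choices per cell.
\end{itemize}
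The product is $O\big((2^{2R+7}\ell_b)^D\big)$, which proves the lemma.
\end{proof}

\bigskip

\textsl{Sixth step: iteration.}

\medskip

We now prove Proposition \ref{prop:constr}. Let $X^0$ be i.i.d.\ uniform and let $J_0=0$. Suppose that $X^s$ has been defined for $s\le J_{i-1}$, and that $Z=X^{J_{i-1}}$ is $R$-dependent with $R=24\ell_{J_{i-1}}$. Choose $b>J_{i-1}$ so large that $\ell_b>2R$ and the bound of Lemma \ref{lem:entropy} is at most $1/i$. Carry out the preceding construction with a new independent copy of $\cP$, and let $J_i$ be the integer $J$ given by Lemma \ref{lem:entropy}. Put
$$
X^s=Z\quad\text{for }J_{i-1}<s\le b,\qquad X^s=Z^s\quad\text{for }b<s\le J_i .
$$

By Lemma \ref{lem:step}, each $X^s$ is $24\ell_s$-dependent, and $X^s$ and $X^{s-1}$ have the same law on $s$-thin sets. In particular, for each finite $V$, the law of $X^s_V$ is eventually constant. These limiting laws define a stationary process $X$ which satisfies (ii).

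The set of words of positive probability for $X^{J_i}$ decreases with $i$. So a word of positive probability for $X$ has positive probability for every $X^{J_i}$. Hence $\htop(X)\le1/i$ for all $i$, and Proposition \ref{prop:constr} is proved.

\bigskip

\textsl{Last step: choice of the integers $K_j$.}

\medskip

Assume that $\sum g(n)/n^2=\infty$, so that $g$ is unbounded. For $j\ge1$, define
$$
L_j=\min\{n:g(n)\ge24\ell_j\},\qquad M_j=\lceil L_j/\ell_j\rceil .
$$
Let $s(n)$ be the number of $j\ge1$ with $L_j\le n$. Then $s(n)\to\infty$, and $g(n)<24\ell_{s(n)+1}=384\,\ell_{s(n)}$. Therefore
$$
\sum_{n\ge1}\frac{g(n)}{n^2}\le384\sum_{n\ge1}\frac1{n^2}\Big(1+\sum_{j:\,L_j\le n}\ell_j\Big)\le768\Big(1+\sum_{j\ge1}\frac{\ell_j}{L_j}\Big).
$$
Since $1/M_j\ge\frac12\min(1,\ell_j/L_j)$, we obtain $\sum1/M_j=\infty$. We can thus choose nondecreasing integers $k_j\ge2$, tending to infinity, such that $\sum1/(k_jM_j)=\infty$. Apply Proposition \ref{prop:constr} with $K_j=2k_jM_j+1$. With this choice, a set covered by $k_j$ intervals of length at most $L_j$ is $j$-thin.

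Let $V$ and $W$ be $g(n)$-separated, and put $s=s(n)$. Suppose that $V\cup W$ is covered by $k\le k_{s+1}$ intervals of length $n$. For $j>s$ we have $n<L_j$, so $V\cup W$ is $j$-thin. Hence $X$ and $X^s$ have the same law on $V\cup W$. If $s=0$, then $X^s$ is i.i.d. If $s\ge1$, then $X^s$ is $24\ell_s$-dependent and $24\ell_s\le g(n)$. In both cases $X_V$ and $X_W$ are independent.

The condition $k\le k_{s(n)+1}$ holds for all $n$ if $k=2$, and for all large $n$ in general. Finally, a set of two points is $j$-thin for every $j\ge1$, so the variables $X_i$ are uniform and pairwise independent. This completes the proof of Theorem \ref{thm:main}. \hfill$\Box$

\section{Exponential mixing for dynamical systems}\label{s4}

Let $T$ be a continuous map of a compact metric space $(\Omega,d)$, preserving a Borel probability $\mu$. For $0<\alpha\le1$, let $\cH_\alpha$ be the space of real $\alpha$-H\"older functions on $\Omega$, with the norm
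$$
\|f\|=\|f\|_\infty+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{d(x,x')^\alpha}.
$$

\begin{defi}
The system $(T,\mu)$ is \emph{exponentially mixing of all orders} if, for every $\alpha\in(0,1]$, there are $\theta\in(0,1)$ and constants $C_k$ such that
\begin{equation}\label{mix}
\Big|\Cov\Big(\prod_{i\le a}f_i\circ T^{t_i},\ \prod_{i>a}f_i\circ T^{t_i}\Big)\Big|\le C_k\,\theta^{\,t_{a+1}-t_a}\prod_{i=1}^k\|f_i\|
\end{equation}
for all $1\le a<k$, all $0\le t_1\le\dots\le t_k$ and all $f_1,\dots,f_k\in\cH_\alpha$.
\end{defi}

The case $k=2$ is exponential mixing in the usual sense. By induction on $k$, (\ref{mix}) also gives
\begin{equation}\label{mix2}
\Big|\esp\prod_{i=1}^k f_i\circ T^{t_i}-\prod_{i=1}^k\esp f_i\Big|\le C'_k\,\theta^{\,\min_i(t_{i+1}-t_i)}\prod_{i=1}^k\|f_i\|,
\end{equation}
which is the form of the property used in \cite{BG20,DKR24}.

Let $\sigma$ be the shift on $\Sigma=\{0,1\}^\Z$, with the metric $d(x,x')=2^{-\min\{|i|\,:\,x_i\ne x'_i\}}$. Fix
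$$
g(n)=\lceil n/\log(n+2)\rceil .
$$
This function is nondecreasing, $g(n)\le n$, and $\sum g(n)/n^2=\infty$. Let $\mu_0$ be the law of the process given by Theorem \ref{thm:main}(b), and let $\Sigma_0$ be its support. The shift has zero topological entropy on $\Sigma_0$.

\begin{prop}\label{prop:shift}
The system $(\sigma,\mu_0)$ is exponentially mixing of all orders. Every word of length $n$ has probability at most $2^{-\sqrt n/2}$. In particular, $\mu_0$ has no atoms.
\end{prop}

\begin{proof}
Put $n=t_{a+1}-t_a$ and $r=\lfloor n/4\rfloor$. In each $f_i$, set the coordinates outside $[-r,r]$ equal to $0$. This changes $f_i$ by at most $2^{-\alpha r}\|f_i\|$ and does not increase its supremum norm. So the covariance in (\ref{mix}) changes by at most $2k\,2^{-\alpha r}\prod\|f_i\|$.

The two new products depend on $(n-2r-1)$-separated sets, whose union is covered by $k$ intervals of length $2r+1$. For large $n$ we have $n\ge n_k$, $2r+1\le n$ and $n-2r-1\ge g(n)$, and the new covariance vanishes. For the remaining values of $n$ we use the trivial bound. This proves (\ref{mix}) with $\theta=2^{-\alpha/4}$.

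Let $\beta(n)$ be the largest probability of a word of length $n$. Then $\beta$ is nonincreasing and $\beta(1)=1/2$. Since $g(n)\le n$, we have $\beta(3n)\le\beta(n)^2$. For $3^i\le n<3^{i+1}$ it follows that $\beta(n)\le2^{-2^i}\le2^{-\sqrt n/2}$.
\end{proof}

\begin{thm}\label{thm:smooth}
Every closed manifold $M$ of dimension at least $3$ carries a $C^\infty$ diffeomorphism $T$ and a non-atomic $T$-invariant probability $\mu$ such that
\begin{enumerate}[(i)]
\item $T$ has zero topological entropy;
\item $(T,\mu)$ is exponentially mixing of all orders.
\end{enumerate}
The measure $\mu$ is the image of $\mu_0$ under a Lipschitz embedding $\pi:\Sigma_0\to M$ with $T\circ\pi=\pi\circ\sigma$. Its support has Hausdorff dimension zero.
\end{thm}

\begin{proof}
Let $G$ be Smale's horseshoe diffeomorphism of the plane, taken affine on each of its two branches, with expansion $4$ and contraction $1/4$. We choose it so that it is joined to the identity by a compactly supported smooth isotopy $(G_t)_{0\le t\le1}$, with $G_0={\rm id}$ and $G_1=G$. The usual coding $\pi_0:\Sigma\to\R^2$ is injective and Lipschitz, and $G\circ\pi_0=\pi_0\circ\sigma$.

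Let $N=\dim M$, and write the points of $\R^N$ as $(x,y)\in\R^2\times\R^{N-2}$. Choose a smooth compactly supported function $\chi:\R^{N-2}\to[0,1]$ with $\chi(0)=1$. Define
$$
\Psi(x,y)=(G_{\chi(y)}(x),y),\qquad \pi=(\pi_0,0),\qquad \Lambda=\pi(\Sigma_0).
$$
Then $\Psi$ is a diffeomorphism and $\Psi(\Lambda)=\Lambda$. Let $U$ be an open ball which contains $\Lambda$ and the support of $\Psi$.

Every open set is the set of positivity of some smooth nonnegative function. Let $\psi$ be such a function for $U\setminus\Lambda$. Let $\Phi$ be the time-one map of the vector field $\psi\,\partial/\partial y_1$, and put
$$
T=\Phi\circ\Psi .
$$
This diffeomorphism is the identity outside $U$, and it agrees with $\Psi$ on $\Lambda$. On the invariant set $U\setminus\Lambda$ it satisfies $y_1\circ T>y_1$. Since $y_1$ is bounded on $U$, the set $U\setminus\Lambda$ is null for every invariant probability.

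We transport $T$ to $M$ by a chart, and extend it by the identity. An ergodic measure of $T$ is either a Dirac mass at a fixed point or a measure on $\Lambda$. On $\Lambda$, the map $T$ is conjugate to the shift on $\Sigma_0$. So all ergodic measures have zero entropy, and (i) follows from the variational principle.

Put $\mu=\pi_*\mu_0$. Composition with $\pi$, which is defined and Lipschitz on all of $\Sigma$, is bounded from $\cH_\alpha(M)$ to $\cH_\alpha(\Sigma)$. Hence Proposition \ref{prop:shift} gives (ii) and the absence of atoms. Finally, $\Sigma_0$ is covered by $p(2r+1)=e^{o(r)}$ sets of diameter at most $2^{-r}$. So $\Sigma_0$ and $\Lambda$ have Hausdorff dimension zero.
\end{proof}

The system $(T,\mu)$ has zero metric entropy, so it is neither K nor Bernoulli. This settles the four parts of \cite[Question 1.4]{DKR24}.

\section{Applications}\label{s5}

We first return to the moment inequality and the limit theorems of the introduction, and then discuss two classical families of maps.

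\paragraph{Moment inequality and limit theorems.}

For a real function $u$ with distribution function $F$ under $\mu$, the empirical process is
$$
Y_n(t)=\frac1{\sqrt n}\sum_{i=1}^{n}\big(\mathbf 1\{u\circ T^i\le t\}-F(t)\big).
$$
We write $\omega_F$ for the modulus of continuity of $F$.

\begin{cor}\label{cor:limit}
Let $(T,\mu)$ be either $(\sigma,\mu_0)$ or the system of Theorem \ref{thm:smooth}, and let $0<\alpha\le1$.
\begin{enumerate}[(a)]
\item For every $q>1$ there is $K$ such that (\ref{fourth}) holds for all $n$ and all centred $f\in\cH_\alpha$ with $|f|\le1$.
\item For every centred $f\in\cH_\alpha$, the sums $n^{-1/2}\sum_{i=1}^nf\circ T^i$ converge in law to a centred normal distribution with variance $\sum_{i\in\Z}\esp(f\cdot f\circ T^i)$. This variance equals $1$ for some Lipschitz function $f$.
\item If $u\in\cH_\alpha$ and $\omega_F(\delta)=O(|\log\delta|^{-\gamma})$ for some $\gamma>1$, then $Y_n$ converges in law in $D[-\infty,\infty]$ to a centred Gaussian process with continuous paths.
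\item There is a Lipschitz function $u$ which satisfies the hypothesis of (c). There is no $u\in\cH_\alpha$ for which $F$ is H\"older continuous.
\end{enumerate}
\end{cor}

\begin{proof}
Composing with $\pi$, we may work on $\Sigma$. We identify $\Sigma$ with a Cantor subset of $\R$ when quoting \cite{DD11}.

(a) We may assume that $q\le2$. Take all the $f_i$ in (\ref{mix}) equal to a function $f$ with $\|f\|=1$. By H\"older's inequality, the covariance is also at most $2\esp|f|^k\le2\|f\|_q^q$. Taking a geometric mean of the two bounds and using homogeneity, we get for every $f\in\cH_\alpha$
\begin{equation}\label{DD}
\Big|\Cov\Big(\prod_{i\le a}f\circ T^{t_i},\ \prod_{i>a}f\circ T^{t_i}\Big)\Big|\le C''_k\,\|f\|_q\,\|f\|^{k-1}\rho^{\,t_{a+1}-t_a},\qquad\rho=\theta^{1-1/q}.
\end{equation}
This is the multiple mixing property of \cite{DD11}, with exponent $q$. By \cite[Theorem 4]{DD11}, it implies, for each integer $l\ge1$ and centred $f$ with $|f|\le1$,
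$$
\esp\Big(\sum_{i=1}^nf\circ T^i\Big)^{2l}\le K\sum_{i=1}^ln^i\|f\|_q^i\log^{2l-i}(\|f\|+\rho^{-1}).
$$
For $l=2$ and $\|f\|\ge1$ this is (\ref{fourth}), up to the constant. If $0<\|f\|<1$, apply it to $f/\|f\|$ and use $\|f\|\le\log(\|f\|+1)/\log2$.

(b) By \cite[Theorem 1.1]{BG20}, property (\ref{mix2}) implies the central limit theorem, with the stated variance, on an invariant algebra of bounded functions whose norm is submultiplicative, dominates the supremum norm, and grows at most exponentially under the action. The space $\cH_\alpha(\Sigma)$ is such an algebra. For $f(x)=(-1)^{x_0}$, pairwise independence shows that the variance is $1$. This function is locally constant on $\Lambda$, so it extends smoothly to $M$.

(c) Theorem 1 of \cite{DD11} gives the conclusion under three assumptions: the process $(u\circ T^i)$ is multiple mixing with some exponent $q$ for bounded Lipschitz functions $\varphi$ on $\R$; these functions satisfy the central limit theorem; and $\omega_F(\delta)=O(|\log\delta|^{-\gamma})$ with $\gamma>q$. Choose $1<q<\min(\gamma,2)$, and apply (\ref{DD}) and (b) to $f=\varphi\circ u$.

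(d) Let $u$ be the expanding coordinate of the horseshoe, extended smoothly to $M$. There is $c>0$ such that $|u(\pi x)-u(\pi x')|<c\,4^{-n}$ implies $x_i=x'_i$ for $0\le i<n$. Proposition \ref{prop:shift} then gives $\omega_F(\delta)=O(\exp(-c'\sqrt{|\log\delta|}))$ for some $c'>0$. On the other hand, the law of any H\"older observable is carried by a set of Hausdorff dimension zero. By the mass distribution principle, its distribution function is not H\"older continuous.
\end{proof}

\paragraph{Expanding maps.}

Let $Tx=2x \bmod 1$. Let $g$ be any nondecreasing function with $\sum g(n)/n^2=\infty$, and let $X$ be the process of Theorem \ref{thm:main}(b). The law $\mu$ of $\sum_{i\ge0}X_i2^{-i-1}$ is $T$-invariant. Its support is covered by $e^{o(n)}$ intervals of length $2^{-n}$, and the entropy of $(T,\mu)$ is zero.

If $g(n)<n$, a Lipschitz function $f$ is within $2^{g(n)-n}\|f\|$ of a function of the first $n-g(n)$ binary digits. As in Proposition \ref{prop:shift}, it follows that
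$$
|\Cov_\mu(f_1,f_2\circ T^n)|\le C\,2^{\,g(n)-n}\,\|f_1\|\,\|f_2\|
$$
for all Lipschitz $f_1$ and $f_2$; the bound is trivial when $g(n)\ge n$. With $g(n)=\lceil n/\log(n+2)\rceil$, this is the rate $2^{-n}$ of Lebesgue measure up to a subexponential factor. For this choice of $g$, an interval of length $2^{-n}$ has measure at most $3\cdot2^{-\sqrt n/2}$. So Corollary \ref{cor:limit}(c) gives the empirical process invariance principle for the sequence $(2^ix \bmod 1)_{i\ge1}$ under $\mu$.

We note that the series of Theorem \ref{thm:main} is a threshold for exact independence of blocks. We do not claim that it is also a threshold for bounds on correlations.

\paragraph{Surface diffeomorphisms.}

The horseshoe map $G$, with the measure $(\pi_0)_*\mu_0$, is a surface diffeomorphism which is exponentially mixing of all orders and has zero metric entropy. For topological entropy, however, the dimension in Theorem \ref{thm:smooth} cannot be lowered.

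Indeed, let $T$ be a $C^{1+\alpha}$ diffeomorphism of a closed manifold, exponentially mixing for a non-atomic measure $\mu$. By \cite[Proposition 1.3]{DKR24}, $\mu$ has a positive Lyapunov exponent. The same result applied to $T^{-1}$ gives a negative one. This is impossible in dimension one. In dimension two it means that $\mu$ is hyperbolic. By a theorem of Katok \cite{Kat80}, a non-atomic ergodic hyperbolic measure implies the existence of a transverse homoclinic point. Hence $T$ has positive topological entropy.

\end{document}
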